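# Hardness of neural network approximation without the PCP theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett and Ben-David proved that it is NP-hard to train a two-layer linear threshold network with $k$ hidden units to error below $c/k^2$, even when some such network makes no errors. Their proof rests on the PCP theorem. We give a short deterministic reduction from Subset Sum that uses only elementary linear algebra and counting. It replaces $c/k^2$ by $1/4$, for every $k\ge3$ and every class of output units containing the conjunction. The same training set shows hardness for the quadratic loss with a sigmoid output unit.

## 1. Introduction

Blum and Rivest [8] and Megiddo [14] showed by elementary reductions that it is NP-hard to fit a small threshold network to *all* examples of a training set. The known proofs that it is NP-hard to fit *most* examples are much deeper, because they import their gap from the PCP theorem [4]. In this paper we create the gap directly.

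The result in question is the main theorem of Bartlett and Ben-David [6, Theorem 2]. It concerns rational inputs, a fixed number $k\ge3$ of hidden threshold units, and an output unit from a class $F$ that contains the conjunction. The gap is $c/k^2$ when $F$ is semi-monotone (for instance, when $F$ consists of threshold functions), and $c'/2^k$ in general. Their proof starts from Petrank's PCP-based gap theorem for graph coloring [15]. It transfers that gap to conjunctions of halfspaces, and then forces the output unit to act as a conjunction, using a polygon in the semi-monotone case and a simplex otherwise.

Later work obtained the optimal gap $1/2-\varepsilon$ against any function of constantly many halfspaces. Khot and Saket [13] proved this assuming $\mathrm{NP}\ne\mathrm{RP}$, and Ghoshal and Saket [10] proved NP-hardness with binary inputs. These bounds are stronger than ours, but they require the hardness of Label Cover and a long probabilistic analysis. Our contribution is the simplicity of the proof.

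Another line of work obtains gaps for algebraic problems without the PCP theorem. Håstad, Phillips and Safra [11] did so for quadratic equations. The closest work in method is that of Bhattiprolu, Guruswami, Lee and Ren [7] on sparse vectors in subspaces. They replace $xx^T$ by a matrix of unknowns and use a code to force rank one. Over finite fields they concatenate Reed–Solomon and Hadamard codes. Over the reals their reduction is randomized and needs delicate estimates for random matrices.

We use the same linearization, with integer versions of the same two codes, and join them by splitting a vector into copies, as in Balas's disjunctive programming [5]. Two other devices are borrowed. Merging equations by powers of a parameter comes from work on linear systems [2,3]. Replacing a point by two nearby points with opposite labels appears in [14,6,13].

Our training set consists of such pairs. If the Subset Sum instance is solvable, a conjunction of $k$ threshold units classifies every example correctly. Otherwise, no single threshold unit separates more than a proportion $1/(2k)$ of the pairs. Since the argument examines one hidden unit at a time, the output unit needs no analysis. The only hardness result used is the NP-completeness of Subset Sum.

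The proof of the main theorem occupies Sections 2.2, 4.1 and 4.2. Sections 4.3 and 4.4, on which it does not depend, recover the other two hardness theorems of [6], again without the PCP theorem.

## 2. Preliminary definitions and notation

### 2.1. Approximate optimization basics

Throughout, $k\ge3$ is fixed. Samples and other lists may contain repetitions, and proportions count them. A *linear threshold function* has the form $\operatorname{sgn}(w\cdot\xi-\theta)$, where $\operatorname{sgn}$ is $1$ on $[0,\infty)$ and $0$ elsewhere.

An instance of Subset Sum consists of $\mu\in\mathbf Z^n$ and $\mu_0\in\mathbf Z$. It is *solvable* if $\mu\cdot x=\mu_0$ for some $x\in\{0,1\}^n$. Deciding this is NP-complete [12].

For a maximization problem, write opt for the supremum of the objective. A solution of value $V$ has *relative error* $1-V/\mathrm{opt}$. Our reductions send solvable instances to samples with $\mathrm{opt}=1$, and unsolvable instances to samples with $\mathrm{opt}\le1-\gamma$. This shows that relative error less than $\gamma$ is NP-hard to achieve, even when $\mathrm{opt}=1$.

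A function *separates* a pair of points if it takes different values on them.

**Lemma 1.** *Suppose a sample consists of pairs, each with one example labeled $1$ and one labeled $0$, and no linear threshold function separates more than a proportion $\eta/k$ of the pairs. Then every boolean function of $k$ linear threshold functions misclassifies at least a proportion $(1-\eta)/2$ of the examples. Every real function of them has mean quadratic loss at least $(1-\eta)/4$.*

**Proof.** At least a proportion $1-\eta$ of the pairs are separated by none of the $k$ functions. Both points of such a pair receive the same output $y$. This costs one mistake, or quadratic loss $y^2+(1-y)^2\ge1/2$. □

### 2.2. Three elementary facts

Let $p$ be a prime and let $A=\{0,\dots,np-1\}$.

**Independent vectors.** For $1\le t\le p$, let $r_t\in\{0,\dots,p-1\}^n$ be $(1,t,\dots,t^{n-1})$ reduced modulo $p$. Any $n$ of these vectors are linearly independent over $\mathbf R$, because their determinant is congruent to a nonzero Vandermonde determinant modulo $p$. Also, $r_t\cdot x\in A$ for every $x\in\{0,1\}^n$.

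**Independent values.** Write $a_1,\dots,a_J$ for the binary digits of $a\in A$, where $J=\lceil\log_2 np\rceil$. Let $H$ be the list of all maps
$$h(a)=h_0+h_1a_1+\dots+h_Ja_J \bmod k,\qquad h_0,\dots,h_J\in\mathbf Z_k .$$
Its length $k^{J+1}$ is polynomial in $np$. For $a\ne a'$ and uniform $h\in H$, the pair $(h(a),h(a'))$ is uniform on $\mathbf Z_k^2$. Indeed, the coefficient of a digit where $a$ and $a'$ differ makes $h(a)-h(a')$ uniform, and $h_0$ makes $h(a)$ uniform independently of that difference.

**Rounding.** The last fact is a determinant estimate familiar from linear programming (see [16]).

**Lemma 2.** *Let $C$ be an integer matrix with $D$ columns and entries of absolute value at most $B$, where $B\ge1$, and let $v$ be an integer vector. Put $\delta=1/((D+2)!\,B^D)$. If $\|Cy-v\|_\infty\le\delta$ for some real $y$, then $Cy'=v$ for some real $y'$.*

**Proof.** Suppose not, and choose $d\le D$ columns of $C$ that form a basis of its column space. Together with $v$ they are independent, so they have a nonzero integer minor of order $d+1$. Replacing $v$ by $v-Cy$ does not change this minor. Its absolute value is therefore at most $(d+1)!\,B^d\delta<1$, a contradiction. □

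## 3. Results

We state the results here and prove them in Section 4. The problems are those of [6]. Let $F$ be a class of boolean functions of $k$ variables.

**Max $k$-$F$ Consistency.**
*Input:* A sequence of labeled examples from $\mathbf Q^D\times\{0,1\}$.
*Goal:* Choose $g\in F$ and linear threshold functions $f_1,\dots,f_k$ so that $g(f_1,\dots,f_k)$ agrees with as large a proportion of the labels as possible.

**Theorem 1.** *Let $k\ge3$ and let $F$ contain the conjunction. Achieving relative error less than $1/4$ for Max $k$-$F$ Consistency is NP-hard, even on samples with $\mathrm{opt}=1$.*

This contains both parts of [6, Theorem 2], with $c=9/4$ and $c'=2$.

Next, fix a nondecreasing function $\sigma:\mathbf R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.

**Max $k$-$\sigma$ Consistency.**
*Input:* A sequence of examples in $\mathbf Q^D$ with rational labels in $[0,1]$.
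*Goal:* Choose reals $v_0,\dots,v_k$ and linear threshold functions $f_1,\dots,f_k$ to maximize one minus the mean quadratic loss of $\sigma(v_0+\sum_i v_if_i)$.

**Theorem 2.** *Let $k\ge3$. Achieving relative error less than $1/8$ for Max $k$-$\sigma$ Consistency is NP-hard, even on samples with $\mathrm{opt}=1$.*

This contains [6, Theorem 3]. Finally, an additional encoding handles binary inputs. A *generalized conjunction* is a boolean function that equals $1$ at exactly one point.

**Theorem 3.** *Let $k\ge3$ and let $F$ contain a generalized conjunction. Achieving relative error less than $1/5$ for Max $k$-$F$ Consistency is NP-hard, even on samples with binary inputs and $\mathrm{opt}=1$.*

Taking $F$ to be a single generalized conjunction gives both parts of [6, Theorem 1].

## 4. Reductions

### 4.1. From Subset Sum to linear equations

Given $(\mu,\mu_0)$, choose a prime $p$ with $12kn\le p\le24kn$, which exists by Bertrand's postulate. Take $A$, $r_t$ and $H$ from Section 2.2. The unknowns are a vector $x\in\mathbf R^n$, a matrix $X\in\mathbf R^{n\times n}$, and vectors
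$$u_{tab}\in\mathbf R^{n+1}\qquad(1\le t\le p,\ a\in A,\ b\in\mathbf Z_k).$$
Collect them into one vector $z\in\mathbf R^N$. The intention is that $X=xx^T$, and that for each $t$, hidden unit $b$ stores a copy of $(1,x)$ in the vector $u_{tab}$ with $a=r_t\cdot x$.

For each $t$ and each $h\in H$, let $E_{t,h}$ be the linear system
$$\mu\cdot x=\mu_0,\qquad X_{ii}=x_i\quad(1\le i\le n),\tag{1}$$
$$\sum_{a,b}u_{tab}=(1,x),\qquad \sum_{a,b}a\,u_{tab}=(r_t\cdot x,\ Xr_t),\tag{2}$$
$$u_{tab}=0\quad\text{for all }a,b\text{ with }h(a)\ne b.\tag{3}$$
Write its scalar equations as $\phi_1(z)=0,\dots,\phi_m(z)=0$, where $\phi_i$ is the left side minus the right side. The number $m$ does not depend on $t$ or $h$. Define
$$\ell_{t,h,s}(z)=\sum_{i=1}^m s^i\phi_i(z),\qquad s=1,\dots,12km,$$
and let $\mathcal L$ be the list of all these functions.

Each $\ell\in\mathcal L$ has the form $\ell(z)=\alpha\cdot z+\beta$ with $(\alpha,\beta)\in\mathbf Z^D$, where $D=N+1$. Let $B\ge1$ be the largest absolute value of these coefficients, and let $\delta$ be as in Lemma 2. The numbers $N$, $m$, $|\mathcal L|$ and $\log B$ are polynomially bounded, so $\mathcal L$ and $\delta$ can be computed in polynomial time.

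**Lemma 3.** *If the instance is solvable, there are $k$ vectors $z^b$, $b\in\mathbf Z_k$, such that $\min_b\ell(z^b)=0$ for every $\ell\in\mathcal L$.*

**Proof.** Let $x\in\{0,1\}^n$ be a solution. Define $z^b$ by taking this $x$ and $X=xx^T$, setting $u_{tab}=(1,x)$ whenever $a=r_t\cdot x$, and setting all the other $u$-vectors to zero.

Then $z^b$ satisfies (1) and (2), and the left sides of (3) are nonnegative. Hence $\ell_{t,h,s}(z^b)\ge0$. For $b=h(r_t\cdot x)$ it also satisfies (3), so $\ell_{t,h,s}(z^b)=0$. □

**Lemma 4.** *If the instance is unsolvable, then for every $z\in\mathbf R^N$ and $\theta\in\mathbf R$, at most a proportion $1/(2k)$ of the $\ell\in\mathcal L$ satisfy $|\ell(z)-\theta|\le\delta$.*

**Proof.** By Lemma 2, the equations $\alpha\cdot z-\theta=-\beta$ that hold to within $\delta$ all hold exactly for some other choice of $(z,\theta)$. So it suffices to bound, for arbitrary $(z,\theta)$, the proportion of $\ell$ with $\ell(z)=\theta$.

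We first count the systems $E_{t,h}$ that $z$ solves. Call $t$ *mixed* if there are nonzero vectors $u_{tab}$ and $u_{ta'b'}$ with $a\ne a'$. For such a $t$, (3) requires $h(a)=b$ and $h(a')=b'$. These hold for only a proportion $1/k^2$ of the $h\in H$.

Suppose instead that $t$ is not mixed and that $z$ solves some $E_{t,h}$. The nonzero terms in (2) share one value of $a$, so $(r_t\cdot x,\ Xr_t)=a(1,x)$. Thus
$$(X-xx^T)\,r_t=0 .$$
If this happened for $n$ values of $t$, independence of the $r_t$ would give $X=xx^T$. Then (1) would give $x_i^2=x_i$ for all $i$ and $\mu\cdot x=\mu_0$, contrary to unsolvability. So $z$ solves at most a proportion $1/k^2+n/p$ of the systems.

If $z$ does not solve $E_{t,h}$, then $\ell_{t,h,s}(z)$ is a nonconstant polynomial in $s$ of degree at most $m$. It equals $\theta$ for at most $m$ of the $12km$ values of $s$. Altogether, the proportion of $\ell$ with $\ell(z)=\theta$ is at most
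$$\frac1{k^2}+\frac np+\frac1{12k}\ \le\ \frac1{3k}+\frac1{12k}+\frac1{12k}\ =\ \frac1{2k}.\qquad\square$$

### 4.2. Learning with an arbitrary output unit: Max $k$-$F$ Consistency

For each $\ell(z)=\alpha\cdot z+\beta$ in $\mathcal L$, put into the sample the pair
$$(\alpha,\beta)\ \text{ labeled }1,\qquad(\alpha,\beta-\delta)\ \text{ labeled }0 .$$

**Proof of Theorem 1.** If the instance is solvable, give hidden unit $b$ the weights $(z^b,1)$ and threshold $0$. By Lemma 3, every unit outputs $1$ on the first point of each pair, and some unit outputs $0$ on the second. So their conjunction makes no errors.

Now let the instance be unsolvable, and consider a unit with weights $(w,w_0)$ and threshold $\theta$. Its weighted sums at the two points of a pair differ by $\delta w_0$. If it separates the pair belonging to $\ell$, then $w_0\ne0$ and $|w\cdot\alpha+w_0\beta-\theta|\le\delta|w_0|$. That is,
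$$|\ell(w/w_0)-\theta/w_0|\le\delta .$$
By Lemma 4, the unit separates at most a proportion $1/(2k)$ of the pairs. Lemma 1 with $\eta=1/2$ gives $\mathrm{opt}\le3/4$. □

### 4.3. Learning with a sigmoid output unit: Max $k$-$\sigma$ Consistency

**Proof of Theorem 2.** Use the same sample. In the solvable case, let $f_b$ be the hidden units above. As $\lambda\to\infty$, the output $\sigma\big(\lambda(\sum_bf_b-k+\frac12)\big)$ tends to the label at every example, so $\mathrm{opt}=1$. In the unsolvable case, Lemma 1 gives $\mathrm{opt}\le7/8$. □

### 4.4. Learning with binary inputs

We write the examples in base $-2$ and add noise that the intended weights cannot see. Using noise and anticoncentration to defeat unintended weights is an idea also found in [10]. This subsection alone uses the following standard facts.

- There are sample spaces of four-wise independent fair signs constructible in time polynomial in the number of signs [1].
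- For a linear combination $Y$ of such signs, expansion gives $\mathbf EY^4\le3(\mathbf EY^2)^2$. The Paley–Zygmund inequality then gives $\Pr(Y^2\ge\frac14\mathbf EY^2)\ge3/16$.
- A sum of $T$ reals of absolute value at least $a>0$, taken with independent fair signs, lies in any given interval of length $a$ with probability $O(T^{-1/2})$ [9].

A *block* has binary inputs $(i,j,b)$ for $1\le i\le D$, $0\le j\le L$ and $b\in\{0,1\}$. It *encodes* $P\in\mathbf Z^D$ if both $(i,j,0)$ and $(i,j,1)$ hold the $j$th digit of $P_i$ in base $-2$. Choose an even $M$ and a length $L=O(\log MB)$ so that every $M(\alpha,\beta)$ can be encoded and $M\ge(DL+2)/\delta$. This is possible with $L$ polynomially bounded.

A *triple* is a set of inputs $\{(i,j,0),(i,j,1),(i,j+1,b)\}$ with $j<L$. The value of $b$ and the parity of $j$ divide the triples into four classes, each consisting of disjoint triples. To fill a block with *noise*, choose independently a uniform class, four-wise independent signs $\epsilon_q$ for the triples $q$, and a fair sign $\tau$. Set to $1$ the inputs of those triples in the class with $\epsilon_q=\tau$, and set all other inputs to $0$.

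An example has $T^2$ blocks, where $T$ is a large constant depending on $k$. To form a pair, choose $\ell\in\mathcal L$ and one *active* block uniformly. In that block encode $(M\alpha,M\beta+1)$ for label $1$, and $(M\alpha,M\beta)$ for label $0$. These encodings differ only at $(D,0,0)$ and $(D,0,1)$. Fill the other blocks with independent noise, the same for both examples. The sample lists all outcomes of these choices, and has polynomial size.

**Proof of Theorem 3.** Suppose the instance is solvable. For each of the $k$ vectors $z$ of Lemma 3, put $y=(z,1)$. Take a unit with threshold $1/2$ and weight $(-2)^jy_i/2$ on input $(i,j,b)$ of every block. Each triple has total weight zero, so the weighted sums on a pair are $M\ell(z)+1$ and $M\ell(z)$. The conjunction of these units therefore makes no errors. The sums are integers, so negating a unit's weights and threshold complements it on the sample. Thus any generalized conjunction can serve as the output.

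Suppose the instance is unsolvable, and fix any unit. For each block, let $S_{ij}$ be the total weight of $(i,j,0)$ and $(i,j,1)$, and call $\lambda=|S_{D0}|$ its *scale*. A pair is separated only if the active block has $\lambda>0$ and the weighted sum at the example labeled $0$ is within $\lambda$ of the threshold. Call a block of positive scale *good* if each of its triples has total weight at most $\lambda/4$ in absolute value, and *bad* otherwise.

*The active block is good.* Fix the noise and absorb it into the threshold. Divide the weights and threshold by $S_{D0}$, so that $S_{D0}=1$, and call the resulting threshold $\theta$. Adding two triples gives $|2S_{ij}+S_{i,j+1}|\le1/2$. With $y_i=S_{iL}/(-2)^L$, downward induction on $j$ gives
$$|S_{ij}-(-2)^jy_i|\le1/2 .$$
In particular $y_D\ge1/2$, and separation implies $|My\cdot(\alpha,\beta)-\theta|\le1+DL/2$. After division by $My_D$, the right side is at most $\delta$. By Lemma 4, separation has probability at most $1/(2k)$.

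*The active block is bad.* Order the bad blocks by decreasing scale. The active block is among the first $T$ with probability at most $1/T$. Otherwise, let $\lambda$ be its scale. Each of the first $T$ bad blocks then has a triple $q$ whose total weight satisfies $|w(q)|>\lambda/4$.

The contribution of such a block is $\tau Y/2$ plus a term not depending on $\tau$, where $Y=\sum\epsilon_qw(q)$ is summed over the chosen class. By the second fact, $|Y|\ge\lambda/8$ with probability at least $\frac14\cdot\frac3{16}$, independently for different blocks. By Chebyshev's inequality, at least $T/32$ of these blocks have $|Y|\ge\lambda/8$, except with probability $O(1/T)$. Condition on everything but their signs $\tau$. By the third fact, the weighted sum is within $\lambda$ of the threshold with probability $O(T^{-1/2})$.

In total, the unit separates at most a proportion $1/(2k)+O(T^{-1/2})$ of the pairs, with an absolute implied constant. For large $T$ this is at most $3/(5k)$, and Lemma 1 gives $\mathrm{opt}\le4/5$. □

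## 5. Extensions and future work

If the factor $12k$ in Section 4.1 is replaced by a larger constant, the bound in Lemma 4 approaches $1/k^2$. This also works for $k=2$. So for any fixed $k\ge2$, $K<k^2$ and $\varepsilon>0$, it is NP-hard to reach error below $\frac12(1-K/k^2)-\varepsilon$ with $K$ hidden units, on samples consistent with a conjunction of $k$ units.

We do not know whether an equally elementary argument gives the gap $1/2-\varepsilon$ of [13,10] for every constant $K$. It would suffice to keep Lemma 3 while making the proportion in Lemma 4 arbitrarily small.
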